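# Halpern type methods for inconsistent fixed point problems and generalized split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song proved strong convergence of a Halpern type iteration to a common solution of two problems: the fixed point problem of an infinite family of demiclosed demimetric mappings in a Hilbert space, and a generalized split feasibility problem with values in a Banach space. We remove the hypothesis that a common solution exists. Violated fixed point constraints are charged by a monotone lower semicontinuous penalty, and we assume instead that some solution of the split problem has finite penalty. Our method runs finitely many Halpern iterations at each step and selects one by a computable certificate. For every $\varepsilon>0$ it converges strongly to an $\varepsilon$-minimizer of the squared distance to the anchor plus the penalty. For $\varepsilon=0$ it converges to the minimizer whenever that point is unique. Song's iteration is the case in which no violation is allowed. The result is sharp for deterministic methods that evaluate the mappings pointwise: lower semicontinuity is necessary, and exact minimizers cannot always be reached without uniqueness.

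**Keywords:** Demimetric mapping, Halpern iteration, generalized split feasibility problem, inconsistent constraints, strong convergence.

**2020 MSC:** 47H09, 47H10, 47J25, 90C26.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(U)$ is the fixed point set of a mapping $U$. We write $J$ for the duality mapping of a smooth Banach space $E$.

**Definition 1.1** ([25]). Let $k<1$. A mapping $U:C\to H$ with $F(U)\neq\emptyset$ is *$k$-demimetric* if
$$\langle x-q,x-Ux\rangle\ge\frac{1-k}{2}\|x-Ux\|^2,\qquad x\in C,\ q\in F(U).$$
It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

**Definition 1.2** ([3]). A mapping $T:E\to E$ is *firmly nonexpansive-like* if
$$\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle\ge0,\qquad x,y\in E.$$

Akashi and Takahashi [1] and Komiya and Takahashi [18] approximated common fixed points of infinitely many demimetric mappings. Takahashi and Yao [27] studied split problems with values in a Banach space. Song [23] joined the two problems in the following iteration of Halpern type [17]:
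$$\begin{cases}z_n=J_{\lambda_n}\big(x_n-\delta_nS^*J(Sx_n-TSx_n)\big),\\ y_n=(1-\sigma_n)z_n+\sigma_n\sum_{i=1}^\infty\eta_iU_iz_n,\\ x_{n+1}=P_C(\alpha_nx_0+\beta_ny_n+\gamma_nz_n).\end{cases}\tag{1.1}$$
Here $J_\lambda$ is the resolvent of a maximal monotone operator $A$, the operator $S:H\to E$ is bounded and linear, and $T$ is firmly nonexpansive-like. The $U_i$ are demiclosed and $k_i$-demimetric with $\sup_ik_i<1$. Under conditions on the parameters, [23, Theorem 3.4] states that $x_n\to P_\Gamma x_0$, provided that
$$\Gamma:=A^{-1}0\cap S^{-1}F(T)\cap\bigcap_{i=1}^\infty F(U_i)\neq\emptyset.\tag{1.2}$$

Later work treats split problems between two Banach spaces [20, 26], string averaging with infinitely many operators [5], and variable weights and rates for countable nonexpansive families [24]. These results also assume that a common solution exists. A single wrong constraint can destroy this hypothesis and the conclusion with it.

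**Example 1.3.** Let $C=H=E=\mathbb R$, $A=0$, $S=T=I$ and $\sigma_n=1$. Let $U_1\equiv a\ne0$ and $U_i\equiv0$ for $i\ge2$. The point $0$ satisfies all constraints but one. Yet (1.1) converges to $\eta_1a$, which satisfies none and can be arbitrarily far away.

Several approaches to inconsistent problems are known.

- For projections and firmly nonexpansive mappings, one can solve a least-squares problem or a variational inequality [9, 10, 12]. A demimetric mapping, however, gives only a separating half-space, not the distance to its fixed point set.
- Outer approximation methods can detect inconsistency [7] and minimize suitable convex functions over consistent constraints [11]. In a product space the latter also covers regularized least squares for finitely many sets.
- Corrupted constraints have been treated in finite dimensions, for linear equations in [16] and for convex minimization in [15].
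- Local convergence for unions of convex sets is studied in [13].

We know of no global strong convergence theorem for an infinite demimetric family in which an unknown subfamily has to be given up. To formulate one, let $B(x)=\{i:U_ix\neq x\}$, let $\varphi$ be a monotone set function, and consider the problem
$$\text{minimize }\ \|x-x_0\|^2+\varphi(B(x))\quad\text{over }x\in A^{-1}0\cap S^{-1}F(T).\tag{1.3}$$
If $\varphi(\emptyset)=0$ and $\varphi=\infty$ elsewhere, this is Song's problem. Other choices allow at most $r$ violations, allow violations of total weight at most $\beta$, or charge a price for each violation. In general (1.3) is nonconvex, and infinitely many constraints may fail at its solution.

Theorem 3.4 solves (1.3) to any prescribed accuracy, with strong convergence, whenever $\varphi$ is lower semicontinuous and the infimum is finite. Section 4 extends this to penalties on the distances to the sets $F(U_i)$. Section 5 treats the smallest number of violations and arbitrarily corrupted mappings. Section 6 shows that the restrictions on $\varphi$ and on the accuracy are necessary.

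The certificate that we attach to a Halpern iteration is an estimate sequence in the sense of Nesterov [22]. Comparing subproblems by lower bounds goes back to branch and bound [19], and our rule for stabilizing the choice is modelled on Ekeland's principle [14]. The counterexamples use resisting oracles in the style of [21].

The domain remains a Hilbert space, and we claim no rate of convergence. The method may run $2^{m_n}$ iterations at step $n$, although $m_n$ may tend to infinity as slowly as desired. Some combinatorial cost is to be expected, since finding a largest consistent system of linear inequalities is NP-hard [2].

## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$, $[0]=\emptyset$ and $\operatorname{dist}(x,\emptyset)=\infty$. For $x,y\in H$ and $\alpha\in[0,1]$,
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{2.1}$$

Let $A$ be maximal monotone on $H$. Then $A^{-1}0$ is closed and convex, and the graph of $A$ is sequentially closed in the weak-strong topology. Moreover, $(v-J_\lambda v)/\lambda\in AJ_\lambda v$ and
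$$\|J_\lambda v-q\|^2\le\|v-q\|^2-\|v-J_\lambda v\|^2,\qquad q\in A^{-1}0;\tag{2.2}$$
see [6]. If $U$ is demimetric, then $F(U)$ is closed and convex, being the set of all $q\in C$ that satisfy the inequality of Definition 1.1 for every $x\in C$.

**Lemma 2.1** (cf. [3]). *Let $E$ be smooth and let $T:E\to E$ be firmly nonexpansive-like. Then $F(T)$ is closed and convex, $T$ is demiclosed, and*
$$\langle x-q,J(x-Tx)\rangle\ge\|x-Tx\|^2,\qquad x\in E,\ q\in F(T).\tag{2.3}$$

*Proof.* Definition 1.2 with $y=q$ gives (2.3). Conversely, a point $q$ satisfying (2.3) for all $x$ is fixed, as we see by taking $x=q$. So $F(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then Definition 1.2 for the pair $x_n,x$ gives $-\|x-Tx\|^2\ge0$ in the limit. □

**Lemma 2.2.** *Let $Q\subset H$ be nonempty, closed and convex. If $\limsup_j\|x_0-y_j\|\le\operatorname{dist}(x_0,Q)$ and all weak cluster points of $\{y_j\}$ lie in $Q$, then $y_j\to P_Qx_0$.*

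*Proof.* By weak lower semicontinuity of the norm, the only weak cluster point is $P_Qx_0$. Hence $y_j-x_0$ converges weakly to $P_Qx_0-x_0$, and the norms converge too. □

**Lemma 2.3** ([4]). *A continuous convex function on $H$ is Fréchet differentiable on a dense $G_\delta$ subset of $H$.*

For subsets of $\mathbb N$, we write $B_j\to B$ if, for each $m$, we have $B_j\cap[m]=B\cap[m]$ for all large $j$. Every sequence of subsets has a convergent subsequence.

A *penalty* is a function $\varphi:2^{\mathbb N}\to[0,\infty]$ such that $\varphi(\emptyset)=0$ and $\varphi(B)\le\varphi(B')$ whenever $B\subset B'$. A penalty is lower semicontinuous if and only if
$$\varphi(B)=\sup_m\varphi(B\cap[m]),\qquad B\subset\mathbb N.$$
Examples are $\sum_{i\in B}c_i$ with $c_i\in[0,\infty]$, and the function equal to $0$ when $\sum_{i\in B}c_i\le\beta$ and to $\infty$ otherwise.

## 3. Main results

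From now on, $A$ is maximal monotone with $\operatorname{dom}A\subset C$, the space $E$ is smooth, $S:H\to E$ is bounded, linear and nonzero, and $T:E\to E$ is firmly nonexpansive-like. We put $D=A^{-1}0\cap S^{-1}F(T)$ and fix $x_0,x_1\in H$.

For later use we let the mappings depend on $n$. Let $F_i\subset C$ be closed and convex, let $k_i<1$, and let $U_{n,i}:C\to H$. We consider two properties of an index $i$:

- **(D1)** $\langle x-q,x-U_{n,i}x\rangle\ge\frac{1-k_i}{2}\|x-U_{n,i}x\|^2$ for all $n$, $x\in C$ and $q\in F_i$.
- **(D2)** If $n_j\to\infty$, $w_j\in C$, $w_j\rightharpoonup w$ and $w_j-U_{n_j,i}w_j\to0$, then $w\in F_i$.

Both hold if $U_{n,i}=U_i$ is $k_i$-demimetric and demiclosed and $F_i=F(U_i)$.

Let $\varphi$ be a lower semicontinuous penalty. Put $B(x)=\{i:x\notin F_i\}$ and
$$\Psi(x)=\|x-x_0\|^2+\varphi(B(x))\quad(x\in D),\qquad\Psi^*=\inf_D\Psi.$$
For $B\subset\mathbb N$ put
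$$\Gamma_B=D\cap\bigcap_{i\notin B}F_i,\qquad\Delta_B=\operatorname{dist}(x_0,\Gamma_B)^2,\qquad V(B)=\varphi(B)+\Delta_B,$$
and let $p_B=P_{\Gamma_B}x_0$ when $\Gamma_B\ne\emptyset$. Then $\Psi(p_B)\le V(B)$, and $V(B(x))\le\Psi(x)$ for $x\in D$. Hence $\Psi^*=\inf_BV(B)$.

The parameters satisfy the following conditions:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<c\le\delta_n\le d<2/\|S\|^2$ and $\inf_n\lambda_n>0$;

(iii) $\sigma_{n,i}\ge0$, $\ \sum_i\sigma_{n,i}/(1-k_i)\le b<1$, and $\liminf_n\sigma_{n,i}>0$ for each $i$;

(iv) $\{m_n\}\subset\mathbb N$ is nondecreasing and unbounded, and $\sigma_{n,i}=0$ whenever $i>m_n$ and $i\notin K$.

In (iv) one may always take $K=\emptyset$, for instance with $\sigma_{n,i}=b(1-k_i)2^{-i}$ for $i\le m_n$. To include (1.1), we also allow any set $K$ whose indices satisfy (D1) and $\varphi(\{i\})=\infty$, provided that $\bigcap_{i\in K}F_i\neq\emptyset$.

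For each $B$ with $\varphi(B)<\infty$, start from $x_1$ and $s_1=0$ and define
$$\begin{cases}v_n=x_n-\delta_nS^*J(Sx_n-TSx_n),\qquad z_n=J_{\lambda_n}v_n,\\ y_n=z_n-\sum_{i\notin B}\sigma_{n,i}(z_n-U_{n,i}z_n),\\ x_{n+1}=P_C\big(\alpha_nx_0+(1-\alpha_n)y_n\big),\\ s_{n+1}=(1-\alpha_n)\big(s_n+e_n+\alpha_n\|x_0-y_n\|^2\big),\end{cases}\tag{3.1}$$
where
$$e_n=\delta_n(2-\delta_n\|S\|^2)\|Sx_n-TSx_n\|^2+\|v_n-z_n\|^2+(1-b)\rho_n,$$
$$\rho_n=\sum_{i\notin B}\sigma_{n,i}(1-k_i)\|z_n-U_{n,i}z_n\|^2.$$
The series converge absolutely, because $\|z-U_{n,i}z\|\le2\|z-q\|/(1-k_i)$ for $i\in K$ and $q\in\bigcap_{i\in K}F_i$. By (iii) and the Cauchy–Schwarz inequality,
$$\|y_n-z_n\|^2\le b\rho_n.\tag{3.2}$$

A superscript $B$ will show the dependence on $B$. By (iv), the first $n$ steps depend only on $B\cap[m_n]$. For $B\subset[m_n]$ define the score
$$f_n(B)=\varphi(B)+\max\{s^B_{n+1},\ \|x_0-x^B_{n+1}\|^2\},$$
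with $f_n(B)=\infty$ if $\varphi(B)=\infty$. Fix $\varepsilon\ge0$ and put $B_0=\emptyset$. The output of the method is the sequence $\{u_n\}$ given by
$$B_n\in\operatorname*{argmin}_{B\subset[m_n]}\Big\{f_n(B)+2\varepsilon\sum_{i\in B\triangle B_{n-1}}3^{-i}\Big\},\qquad u_n=x^{B_n}_{n+1}.\tag{3.3}$$

The first two lemmas bound the certificate $s_n$ from above and from below. Put $\pi_n=\prod_{l<n}(1-\alpha_l)$, so that $\pi_n\to0$.

**Lemma 3.1.** *Suppose that $\varphi(B)<\infty$ and that (D1) holds for every $i\notin B$. Then, for $q\in\Gamma_B$,*
$$s_n^B+\|x_n^B-q\|^2\le(1-\pi_n)\|x_0-q\|^2+\pi_n\|x_1-q\|^2.$$

*Proof.* By (2.3),
$$\|v_n-q\|^2\le\|x_n-q\|^2-\delta_n(2-\delta_n\|S\|^2)\|Sx_n-TSx_n\|^2.$$
By (D1) and (3.2), $\|y_n-q\|^2\le\|z_n-q\|^2-(1-b)\rho_n$. Together with (2.2), these give
$$\|y_n-q\|^2\le\|x_n-q\|^2-e_n.$$
Since $q\in C$, identity (2.1) yields
$$\|x_{n+1}-q\|^2\le\alpha_n\|x_0-q\|^2+(1-\alpha_n)\big(\|x_n-q\|^2-e_n-\alpha_n\|x_0-y_n\|^2\big).$$
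Adding the definition of $s_{n+1}$, we obtain
$$s_{n+1}+\|x_{n+1}-q\|^2\le\alpha_n\|x_0-q\|^2+(1-\alpha_n)\big(s_n+\|x_n-q\|^2\big).$$
The claim follows by induction. □

The next lemma assumes neither consistency nor boundedness of the trajectories.

**Lemma 3.2.** *Suppose that (D2) holds for all $i$. Let $n_j\to\infty$ and $G_j\to B$, where $\varphi(G_j)<\infty$. Then:*

(a) *$\liminf_js^{G_j}_{n_j}\ge\Delta_B$;*

(b) *if $\limsup_j\max\{s^{G_j}_{n_j+1},\|x_0-x^{G_j}_{n_j+1}\|^2\}\le\Delta_B<\infty$, then $x^{G_j}_{n_j+1}\to p_B$.*

*Proof.* We first show that, for any sequences as in the statement,
$$e^{G_j}_{n_j}\to0\ \text{ and }\ y^{G_j}_{n_j}\rightharpoonup y\quad\Longrightarrow\quad y\in\Gamma_B.\tag{3.4}$$
Omit the indices. By (ii) and (3.2), the quantities $Sx-TSx$, $x-v$, $v-z$ and $z-y^{G_j}_{n_j}$ tend to zero. So $x$ and $z$ also converge weakly to $y$. Lemma 2.1 gives $Sy\in F(T)$. Since $(v-z)/\lambda\in Az$ and $(v-z)/\lambda\to0$, we have $0\in Ay$. If $i\notin B$, then for large $j$ we have $i\notin G_j$ and $\sigma_{n_j,i}$ is bounded away from zero. Thus $z-U_{n_j,i}z\to0$, and (D2) gives $y\in F_i$. This proves (3.4).

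(a) We may assume $\Delta_B>0$. Let $0<r<\Delta_B$. We claim that there is $N$ such that
$$(1-\alpha_l)\Big(\frac{e^G_l}{\alpha_l}+\|x_0-y^G_l\|^2\Big)\ge r\tag{3.5}$$
whenever $l\ge N$, $\varphi(G)<\infty$ and $G\cap[N]=B\cap[N]$.

Otherwise (3.5) fails along sequences $l\to\infty$ and $G\to B$. Along them $e_l^G\to0$ and $\limsup\|x_0-y_l^G\|^2\le r$. By (3.4), a weak cluster point $y$ lies in $\Gamma_B$ and satisfies $\|x_0-y\|^2\le r<\Delta_B$. This is impossible.

For large $j$, inequality (3.5) applies to $G_j$ and gives
$$s^{G_j}_{l+1}\ge(1-\alpha_l)s^{G_j}_l+\alpha_lr,\qquad l\ge N.$$
Hence $s^{G_j}_{n_j}\ge r(1-\pi_{n_j}/\pi_N)$. Let $j\to\infty$ and then $r\uparrow\Delta_B$.

(b) Write $n=n_j$ and omit $G_j$. We have $\liminf s_n\ge\Delta_B$ by (a), and $\limsup s_{n+1}\le\Delta_B$. The recursion for $s_{n+1}$ therefore gives
$$e_n+\alpha_n\|x_0-y_n\|^2\to0.$$
In particular $\alpha_n\|x_0-y_n\|\to0$ and $y_n-z_n\to0$. Since $z_n\in C$,
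$$\|x_{n+1}-z_n\|\le\alpha_n\|x_0-y_n\|+\|y_n-z_n\|\to0.$$
By (3.4), the weak cluster points of $x_{n+1}$ lie in $\Gamma_B$. Now apply Lemma 2.2. □

**Lemma 3.3.** *Suppose that (D2) holds for all $i$. Let $n_j\to\infty$, $G_j\subset[m_{n_j}]$ and $G_j\to B$. Then:*

(a) *$\liminf_jf_{n_j}(G_j)\ge V(B)$;*

(b) *if $\limsup_jf_{n_j}(G_j)\le V(B)<\infty$, then $x^{G_j}_{n_j+1}\to p_B$.*

*Moreover:*

(c) *for every $B$ such that (D1) holds for all $i\notin B$, we have $\limsup_nf_n(B\cap[m_n])\le V(B)$.*

*Proof.* Since $\liminf_j\varphi(G_j)\ge\varphi(B)$, parts (a) and (b) follow from Lemma 3.2.

For (c), assume $V(B)<\infty$. Lemma 3.1 with $q=p_B$ gives
$$s_n^B+\|x_n^B-p_B\|^2\le\Delta_B+o(1).$$
Lemma 3.2(a) gives $\liminf s_n^B\ge\Delta_B$. So $s_n^B\to\Delta_B$ and $x_n^B\to p_B$. The sets $B$ and $B\cap[m_n]$ produce the same first $n$ steps, and $\varphi(B\cap[m_n])\le\varphi(B)$. This proves (c). □

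**Theorem 3.4.** *Let $\{U_i\}_{i=1}^\infty:C\to H$ be $k_i$-demimetric and demiclosed, with $U_{n,i}=U_i$ and $F_i=F(U_i)$. More generally, let (D1) and (D2) hold for all $i$. Let $\varphi$ be a lower semicontinuous penalty, assume (i)–(iv), and let $\{u_n\}$ be generated by (3.1) and (3.3). Then*
$$\lim_{n\to\infty}\min_{B\subset[m_n]}f_n(B)=\Psi^*\in[0,\infty].$$
*If $\Psi^*<\infty$, then $\Psi$ has a minimizer and the following hold.*

(1) *If $\varepsilon>0$, then $B_n$ converges to a set $B$ with $V(B)\le\Psi^*+\varepsilon$, and $\{u_n\}$ converges strongly to $p_B$. In particular, $\Psi(p_B)\le\Psi^*+\varepsilon$.*

(2) *If $\varepsilon=0$, then $\{u_n\}$ is relatively compact in norm and all its cluster points minimize $\Psi$. So it converges strongly to the minimizer whenever the minimizer is unique.*

(3) *The minimizer is unique for all $x_0$ in a dense $G_\delta$ subset of $H$. It is unique for every $x_0$ if $\varphi(B(\cdot))$ is convex on $D$.*

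*Proof.* For $k\ge0$, $L\subset[k]$ and $m_n\ge k$, put
$$\mu_n(k,L)=\min\{f_n(B):B\subset[m_n],\ B\cap[k]=L\},$$
$$\mu(k,L)=\inf\{V(B):B\cap[k]=L\}.$$
Lemma 3.3(c) gives $\limsup_n\mu_n(k,L)\le\mu(k,L)$. Choose a subsequence realizing $\liminf_n\mu_n(k,L)$, along which the minimizing sets converge to some $B$. Then $B\cap[k]=L$, and Lemma 3.3(a) gives $V(B)\le\liminf_n\mu_n(k,L)$. Therefore
$$\mu_n(k,L)\to\mu(k,L),\tag{3.6}$$
and the infimum $\mu(k,L)$ is attained. The case $k=0$ proves the first assertion. If $\Psi^*<\infty$, it also gives a set $B$ with $V(B)=\Psi^*$, and then $p_B$ minimizes $\Psi$.

(1) We have $2\sum_{i>k}3^{-i}=3^{-k}$. Comparing $B_n$ in (3.3) with a set attaining $\mu_n(k,B_n\cap[k])$, we get
$$f_n(B_n)\le\mu_n(k,B_n\cap[k])+\varepsilon3^{-k}.\tag{3.7}$$
For $k=0$ this yields
$$\limsup_nf_n(B_n)\le\Psi^*+\varepsilon.\tag{3.8}$$

We show by induction on $k$ that $B_n\cap[k]$ is eventually constant. This is trivial for $k=0$. Suppose that $B_n\cap[k-1]=L$ for all large $n$. Let $L',L''$ be the sets $L$ and $L\cup\{k\}$, in either order.

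If $n$ is large, $B_{n-1}\cap[k]=L'$ and $B_n\cap[k]=L''$, then comparison with a set attaining $\mu_n(k,L')$ gives
$$f_n(B_n)+2\varepsilon3^{-k}\le\mu_n(k,L')+\varepsilon3^{-k}.$$
Consequently
$$\mu_n(k,L'')\le f_n(B_n)\le\mu_n(k,L')-\varepsilon3^{-k}.$$
If $B_n\cap[k]$ changed infinitely often, both orders would occur infinitely often. By (3.6) and (3.8), the numbers $\mu(k,L)$ and $\mu(k,L\cup\{k\})$ would then be finite, and each would exceed the other by at least $\varepsilon3^{-k}$. This contradiction completes the induction.

Thus $B_n\to B$ for some $B$. Lemma 3.3(a) and (3.8) give $V(B)\le\Psi^*+\varepsilon$. By (3.6) and (3.7), for every $k$,
$$\limsup_nf_n(B_n)\le\mu(k,B\cap[k])+\varepsilon3^{-k}\le V(B)+\varepsilon3^{-k}.$$
Letting $k\to\infty$ and using Lemma 3.3(b), we obtain $u_n\to p_B$.

(2) Here $f_n(B_n)\to\Psi^*$. Every subsequence has a further subsequence along which $B_n$ converges to some $B$. Lemma 3.3(a) gives $V(B)=\Psi^*$. By Lemma 3.3(b), $u_n$ converges along this subsequence to the minimizer $p_B$.

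(3) Finiteness of $\Psi^*$ does not depend on $x_0$. We use Asplund's function
$$g(x_0)=\|x_0\|^2-\Psi^*=\sup_{x\in D}\big\{2\langle x_0,x\rangle-\|x\|^2-\varphi(B(x))\big\}.$$
It is finite, convex and bounded above by $\|x_0\|^2$, hence continuous. Every minimizer $x$ satisfies $2x\in\partial g(x_0)$, so Lemma 2.3 gives the first claim. Under the convexity assumption, $\Psi$ is strictly convex on its domain, which gives the second. □

**Remark 3.5.** To recover [23, Theorem 3.4], take $\varphi(B)=\infty$ for $B\neq\emptyset$, $K=\mathbb N$, and
$$\sigma_{n,i}=\frac{\beta_n\sigma_n\eta_i}{1-\alpha_n}.$$
Song's hypotheses imply (i)–(iv). There is only one trajectory, it is the sequence (1.1), and $u_n=x_{n+1}\to P_\Gamma x_0$.

Even this case needs neither $\sup_ik_i<1$ nor reflexivity or strict convexity of $E$. Scaling the weights by $1-k_i$ reflects the description of demimetric mappings as relaxed cutters [8]. With $K=\emptyset$, the single trajectory also tests (1.2), since $s_n\to\operatorname{dist}(x_0,\Gamma)^2$, and this is infinite exactly when $\Gamma=\emptyset$.

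## 4. An extension of our main results

We now charge the size of a violation. Let $U_i$ be $k_i$-demimetric and demiclosed, and let $F_i=F(U_i)$. The distances to $F_i$ are not available, but the certificate provides lower estimates for them.

Put $R_i=I-\frac{1-k_i}{2}(I-U_i)$. For $z\in C$, start from $w_1=z$ and $t_1=0$ and define
$$w_{l+1}=P_C\Big(\frac{z+lR_iw_l}{l+1}\Big),\qquad t_{l+1}=\frac l{l+1}\Big(t_l+\|w_l-R_iw_l\|^2+\frac{\|z-R_iw_l\|^2}{l+1}\Big).$$
Set $a_{n,i}(z)=\sqrt{t_n}$. Let $\nu_{n,i}(z)=(z-w_n)/\|z-w_n\|$ if $w_n\ne z$, and $\nu_{n,i}(z)=0$ otherwise.

**Lemma 4.1.**

(a) *For $z\in C$ and $q\in H$, we have $\operatorname{dist}(q,F_i)\ge a_{n,i}(z)-\langle\nu_{n,i}(z),z-q\rangle$.*

(b) *If $z_j\in C$, $z_j\rightharpoonup z$ and $n_j\to\infty$, then $\liminf_ja_{n_j,i}(z_j)\ge\operatorname{dist}(z,F_i)$.*

*Proof.* (a) For $p\in F_i$ we have $\|R_iw-p\|^2\le\|w-p\|^2-\|w-R_iw\|^2$. The computation in Lemma 3.1 therefore gives $t_n+\|w_n-p\|^2\le\|z-p\|^2$. If $w_n=z$, then $t_n=0$ and (a) is trivial. Otherwise,
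$$\langle z-w_n,z-p\rangle\ge\tfrac12\big(\|z-w_n\|^2+t_n\big)\ge\sqrt{t_n}\,\|z-w_n\|.$$
Hence $\|q-p\|\ge\langle\nu_{n,i}(z),q-p\rangle\ge\sqrt{t_n}-\langle\nu_{n,i}(z),z-q\rangle$.

(b) Let $w_l^j$ and $t_l^j$ be the sequences started at $z_j$, and put
$$c_l^j=(l+1)\|w_l^j-R_iw_l^j\|^2+\|z_j-R_iw_l^j\|^2.$$
Then $nt_n^j=\sum_{l<n}\frac l{l+1}c_l^j$.

Let $r<\operatorname{dist}(z,F_i)^2$. Suppose that $c_l^j<r$ along a sequence with $j,l\to\infty$. Then $w_l^j$ is bounded and $w_l^j-R_iw_l^j\to0$. A weak cluster point $p$ lies in $F_i$ and satisfies $\|z-p\|^2\le r$, a contradiction. So $c_l^j\ge r$ for all large $j$ and $l$, and $\liminf_jt^j_{n_j}\ge r$. □

Let $\eta_i\ge0$, $\sum_i\eta_i\le1$ and $t\ge0$. Consider the closed convex set
$$F^{\eta,t}=\Big\{x\in C:\sum_i\eta_i\operatorname{dist}(x,F_i)^2\le t^2\Big\}.$$
Put $a_n(z)=\big(\sum_{i\le n}\eta_ia_{n,i}(z)^2\big)^{1/2}$. Define $W_nz=z$ if $a_n(z)\le t$, and otherwise
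$$W_nz=z-(a_n(z)-t)\,g,\qquad g=\frac1{a_n(z)}\sum_{i\le n}\eta_ia_{n,i}(z)\nu_{n,i}(z).$$
Computing $W_nz$ takes at most $n^2$ evaluations of the mappings $U_i$.

**Lemma 4.2.** *If $F^{\eta,t}\ne\emptyset$, then $\{W_n\}$ satisfies (D1), with constant $-1$, and (D2) for the set $F^{\eta,t}$.*

*Proof.* Let $q\in F^{\eta,t}$ and $a_n(z)>t$. The Cauchy–Schwarz inequality gives $\|g\|\le1$. Together with Lemma 4.1(a), it also gives
$$t\ge\frac1{a_n(z)}\sum_{i\le n}\eta_ia_{n,i}(z)\operatorname{dist}(q,F_i)\ge a_n(z)-\langle g,z-q\rangle.$$
Thus, for every $z\in C$,
$$\langle z-q,z-W_nz\rangle\ge(a_n(z)-t)_+^2\ge\|z-W_nz\|^2.$$
This proves (D1). If $z_j\rightharpoonup z$ and $z_j-W_{n_j}z_j\to0$, the same inequality gives $\limsup_ja_{n_j}(z_j)\le t$. Lemma 4.1(b) and Fatou's lemma then show that $z\in F^{\eta,t}$. □

For a mean-square tolerance, one trajectory is enough.

**Theorem 4.3.** *Assume (i), (ii) and $D\cap F^{\eta,t}\ne\emptyset$. Then the sequence*
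$$x_{n+1}=P_C\Big(\alpha_nx_0+(1-\alpha_n)W_nJ_{\lambda_n}\big(x_n-\delta_nS^*J(Sx_n-TSx_n)\big)\Big)$$
*converges strongly to $P_{D\cap F^{\eta,t}}x_0$.*

*Proof.* Apply Theorem 3.4 with every constraint set equal to $F^{\eta,t}$, with $U_{n,i}=W_n$, $\sigma_{n,i}=2^{-i}$ and $K=\mathbb N$, and with $\varphi(B)=\infty$ for $B\neq\emptyset$. □

**Theorem 4.4.** *Let $\Phi:[0,\infty]^{\mathbb N}\to[0,\infty]$ be nondecreasing and lower semicontinuous in the product topology, with $\Phi(0)=0$. There are data satisfying (D1) and (D2), computed from finitely many values of the $U_i$ at each step, for which Theorem 3.4 holds with*
$$\Psi(x)=\|x-x_0\|^2+\Phi\big((\operatorname{dist}(x,F_i))_{i\in\mathbb N}\big).$$
*If $\Phi$ is also convex and $\Psi^*<\infty$, then the method with $\varepsilon=0$ converges strongly to the unique minimizer for every $x_0$.*

*Proof.* Enumerate the pairs $(i,t)$ with $i\in\mathbb N$ and rational $t\ge0$. To each pair assign the set $\{x\in C:\operatorname{dist}(x,F_i)\le t\}$ and the mappings of Lemma 4.2, with $\eta$ concentrated at $i$. Take $K=\emptyset$.

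For a set $B$ of pairs, put $t_i(B)=\sup\{t:(i,t)\in B\}$, with $\sup\emptyset=0$, and define $\varphi(B)=\Phi((t_i(B))_i)$. Each $t_i$ is monotone and continuous along increasing unions. So $\varphi$ is a lower semicontinuous penalty.

Finally, $t_i(B(x))=\operatorname{dist}(x,F_i)$. If $\Phi$ is convex and nondecreasing, its composition with these convex functions is convex. Theorem 3.4 now applies. □

## 5. Applications

The set $D$ is never given up, but split constraints can also be placed among those that may fail. Let $E_i$ be smooth, let $S_i:H\to E_i$ be bounded, linear and nonzero, and let $T_i$ be firmly nonexpansive-like on $E_i$. Suppose that $C\cap S_i^{-1}F(T_i)$ contains a point $q$. Put
$$U_ix=x-\|S_i\|^{-2}S_i^*J(S_ix-T_iS_ix),\qquad x\in C.$$
By (2.3),
$$\langle x-q,x-U_ix\rangle\ge\|S_i\|^{-2}\|S_ix-T_iS_ix\|^2\ge\|x-U_ix\|^2.$$
With Lemma 2.1, this shows that $U_i$ is $(-1)$-demimetric and demiclosed, and that $F(U_i)=C\cap S_i^{-1}F(T_i)$. Our results therefore cover countably many mutually inconsistent split problems.

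On a bounded set, the number of necessary violations need not be known.

**Theorem 5.1.** *Let the $U_i$ be $k_i$-demimetric and demiclosed, and let $\|x-x_0\|\le R$ on $C$. Suppose that $r=\min_{x\in D}|B(x)|$ is finite. Take $\varphi(B)=(R^2+2)|B|$ and $0<\varepsilon\le1$, and assume (i)–(iv). Then $\{u_n\}$ converges strongly to a point $u\in D$ that violates exactly $r$ constraints, and*
$$\|u-x_0\|^2\le\varepsilon+\inf\{\|x-x_0\|^2:x\in D,\ |B(x)|=r\}.$$
*If $r=0$, then $u=P_\Gamma x_0$.*

*Proof.* By Theorem 3.4(1), $u=p_B$, where
$$V(B)\le\Psi^*+\varepsilon\le R^2+(R^2+2)r+1<(R^2+2)(r+1).$$
So $|B|\le r$. Since $B(u)\subset B$, minimality gives $|B(u)|=|B|=r$. The estimate follows from $V(B)\le\Psi^*+\varepsilon$. If $r=0$, then $B=\emptyset$. □

Next we allow mappings with no structure at all. Let $\eta_i>0$, $\sum_i\eta_i=1$ and $0\le\beta<1$. Write $\eta(B)=\sum_{i\in B}\eta_i$.

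**Theorem 5.2.** *Let $G\subset\mathbb N$ be an unknown set with $\eta(\mathbb N\setminus G)\le\beta$. For $i\in G$, let $U_{n,i}=U_i$ be $k_i$-demimetric and demiclosed. For $i\notin G$, let $U_{n,i}:C\to H$ be arbitrary. Suppose that $Q=D\cap\bigcap_{i\in G}F(U_i)$ is nonempty and that*
$$\eta(\{i\in G:U_ix\neq x\})>\beta\qquad\text{for every }x\in D\setminus Q.\tag{5.1}$$
*Take $\varepsilon=0$ and $K=\emptyset$, and assume (i)–(iv). Let $\varphi(B)=0$ if $\eta(B)\le\beta$, and $\varphi(B)=\infty$ otherwise. Then $u_n\to P_Qx_0$ for every $x_0\in H$.*

*Proof.* Put $F_i=F(U_i)$ for $i\in G$ and $F_i=C$ otherwise. Then (D2) holds for all $i$, and (D1) holds for $i\in G$. Lemma 3.3(c), applied to $\mathbb N\setminus G$, gives
$$\limsup_nf_n(B_n)\le\operatorname{dist}(x_0,Q)^2.$$
By (5.1), $\Gamma_B\subset Q$ whenever $\varphi(B)<\infty$. Hence $V(B)\ge\operatorname{dist}(x_0,Q)^2$ for every $B$.

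Along any subsequence with $B_n\to B$, Lemma 3.3(a) gives $V(B)=\operatorname{dist}(x_0,Q)^2$. Lemma 3.3(b) then gives $u_n\to p_B=P_Qx_0$ along it. Every subsequence has such a further subsequence, so the whole sequence converges. □

Condition (5.1) is a form of the redundancy condition of Gupta and Vaidya [15], and it cannot be omitted. Suppose that it fails at $x$, and that the corrupted mappings are all the identity. Then the same data are also explained by declaring the constraints violated at $x$ to be the corrupted ones. For $x_0=x$, the two explanations require the different limits $P_Qx$ and $x$.

In Example 1.3, condition (5.1) holds with $G=\{2,3,\dots\}$ whenever $\eta_1\le\beta<1-\eta_1$. Our method then converges to $0$.

## 6. Counterexamples

A *deterministic method* chooses points successively, each as a function of the previous answers. At each point it receives the values of $T$ and of all the $U_i$. After each answer it produces an output. No restriction is placed on computation or memory. Repeating outputs if necessary, we include every deterministic algorithm that evaluates the mappings at finitely many points per step.

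Take $C=H=E=\mathbb R^N\times\mathbb R$, $A=0$, $S=I$ and $x_0=0$, and write points as $(\xi,t)$. For each $i$, let $Q_i^0\supset Q_i^1\supset\cdots$ be closed convex subsets of $\mathbb R^N$ with nonempty intersection $Q_i^\infty$. We construct problems that reveal these sets only gradually.

Let $I_0=[0,1]$, and let $I_{l+1}$ be the second or the fourth of the five equal closed subintervals of $I_l$. Each sequence of choices determines a different point $h\in\bigcap_lI_l$, which is interior to every $I_l$.

Define $g_h:\mathbb R\to\mathbb R$ as follows. It equals $-5^{-l}/10$ at the left endpoint of $I_l$ and $5^{-l}/10$ at the right endpoint. It is affine between consecutive endpoints, constant on each side of $I_0$, and zero at $h$. Then $g_h$ is nondecreasing and $1$-Lipschitz, and $h$ is its only zero. Its values outside $I_l$ depend only on $I_l$.

Let $\ell=(l_1<l_2<\cdots)$ be a sequence of positive integers of length $p\in\{0,1,\dots,\infty\}$. Let $j(t)$ be the number of its terms $l$ with $t\in I_l$. The *problem $(h,\ell)$* consists of the mappings
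$$T(\xi,t)=(\xi,\ t-g_h(t)),\qquad U_i(\xi,t)=\big(P_{Q_i^{j(t)}}\xi,\ t-g_h(t)\big).$$
The mapping $T$ is firmly nonexpansive, $D=\mathbb R^N\times\{h\}$, and $F(U_i)=Q_i^p\times\{h\}$. Each $U_i$ is $(-1)$-demimetric, because the inequality holds in each of the two components.

Each $U_i$ is also demiclosed. Suppose that $(\xi_m,t_m)\to(\xi,t)$ and that the residuals tend to zero. Then $t=h$. For each finite $j\le p$, we eventually have $j(t_m)\ge j$, so $\xi\in Q_i^j$. Hence $\xi\in Q_i^p$.

**Lemma 6.1.** *Fix a deterministic method and sets $O_j\subset\mathbb R^N$, $j\ge0$. Suppose that, on every problem $(h,\ell)$ with $\ell$ of finite length $j$, infinitely many outputs lie in $O_j\times\mathbb R$. Then there are a problem with $\ell$ infinite and times $n_0<n_1<\cdots$ such that, on this problem, the output at time $n_j$ lies in $O_j\times\mathbb R$ for every $j$.*

*Proof.* Fix a finite $\ell$. Call $h$ exceptional if, on the problem $(h,\ell)$, the method queries a point with $t=h$. Let the first such query be the $n$th. The earlier queries have $t\notin I_l$ for some $l$, and their answers depend only on $I_l$. So the triple $(n,l,I_l)$ determines the $n$th query, and hence $h$. There are thus only countably many exceptional points.

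Since there are countably many finite sequences $\ell$ and uncountably many $h$, we can fix an $h$ that is exceptional for none of them.

Given $l_1,\dots,l_j$, choose $n_j$ larger than the previously chosen times so that the output at time $n_j$ on the problem $(h,(l_1,\dots,l_j))$ lies in $O_j\times\mathbb R$. Then choose $l_{j+1}$ larger than the previous levels so that the first $n_j$ queries have $t\notin I_{l_{j+1}}$.

The problem with the resulting infinite sequence gives the same answers to these $n_j$ queries. It therefore gives the same output at time $n_j$. □

**Theorem 6.2.** *The following hold already for demiclosed $(-1)$-demimetric mappings $U_i$ and firmly nonexpansive $T$.*

(a) *Let $\varphi$ be a penalty that is not lower semicontinuous. There is $\varepsilon>0$ such that no deterministic method converges to an $\varepsilon$-minimizer of $\Psi$ on all problems in $\mathbb R^2$ for which $\Psi^*<\infty$ and the minimizer is unique.*

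(b) *Let $\varphi(B)=0$ for $|B|\le1$, and $\varphi(B)=\infty$ otherwise. Every deterministic method that converges to the minimizer whenever it is unique diverges on some problem in $\mathbb R^2$ with exactly two minimizers.*

(c) *No deterministic method converges to a minimizer of $\operatorname{dist}(\cdot,F(U_1))^2+\operatorname{dist}(\cdot,F(U_2))^2$ over $D$ on all problems in $\mathbb R^3$ for which a minimizer exists.*

*Proof.* (a) Choose $B$ with $a:=\sup_j\varphi(B\cap[j])<\varphi(B)$. Choose $L>0$ and $0<\varepsilon<L^2/4$ such that
$$a+\varepsilon<L^2\qquad\text{and}\qquad L^2+\varepsilon<\varphi(B).$$
Take $N=1$. Let $Q_i^j=[L,\infty)$ for $i\in B\cap[j]$, and $Q_i^j=\mathbb R$ otherwise.

If $\ell$ has length $p$, then $\Psi(\xi,h)=\xi^2+h^2$ for $\xi\ge L$. For $\xi<L$ there is the additional term $\varphi(B\cap[p])$, where $[\infty]=\mathbb N$.

For finite $p$, the unique minimizer has $\xi=0$, and all $\varepsilon$-minimizers have $|\xi|<L/2$. For $p=\infty$, the unique minimizer has $\xi=L$, and all $\varepsilon$-minimizers have $\xi\ge L$. Lemma 6.1 with $O_j=(-\infty,L/2)$ now gives a contradiction.

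For (b) and (c), put
$$\theta_j(s)=4-4^{-j}\big(2+(-1)^js\big),\qquad |s|\le1.$$
These functions are at least $1$ and increase to $4$ as $j\to\infty$. The function $\theta_j$ has its unique minimum at $s=(-1)^j$. In both parts, let $Q_i^j=\mathbb R^N$ for $i\ge3$.

(b) Take $N=1$, $Q_1^j=[\theta_j(1),\infty)$ and $Q_2^j=(-\infty,-\theta_j(-1)]$. For finite length $j$, the minimizer is unique and satisfies $(-1)^j\xi\ge1$. Apply Lemma 6.1 with $O_j=\{\xi:(-1)^j\xi>1/2\}$. The outputs diverge on a problem whose minimizers are $(\pm4,h)$.

(c) Take $N=2$, $Q_1^j=[-1,1]\times\{0\}$ and
$$Q_2^j=\{(\xi_1,\xi_2):|\xi_1|\le1,\ \theta_j(\xi_1)\le\xi_2\le5\}.$$
For finite $j$, these sets have a unique pair of nearest points, and both points have $\xi_1=(-1)^j$. The unique least-squares solution is their midpoint, with last coordinate $h$.

Apply Lemma 6.1 with $O_j=\{\xi:(-1)^j\xi_1>1/2\}$. The outputs diverge on a problem in which $F(U_1)$ and $F(U_2)$ are compact, so that a minimizer exists. □

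Part (b) shows that uniqueness cannot be dropped from Theorem 3.4(2). Part (c) shows that (1.2) cannot be removed simply by asking for a least-squares solution. Part (a), together with Theorem 3.4(1) for $K=\emptyset$, gives the following characterization.

**Corollary 6.3.** *For a penalty $\varphi$, the following are equivalent.*

(1) *$\varphi$ is lower semicontinuous.*

(2) *For every $\varepsilon>0$ there is a deterministic method, given $x_0$, $C$, $A$, $S$ and the constants $k_i$, that converges strongly to an $\varepsilon$-minimizer of (1.3) for all demiclosed $k_i$-demimetric families and all firmly nonexpansive-like $T$ for which the infimum is finite.*

## References

[1] S. Akashi, W. Takahashi, *Weak convergence theorem for an infinite family of demimetric mappings in a Hilbert space*, J. Nonlinear Convex Anal., **17** (2016), 2159–2169.

[2] E. Amaldi, V. Kann, *The complexity and approximability of finding maximum feasible subsystems of linear relations*, Theoret. Comput. Sci., **147** (1995), 181–210.

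[3] K. Aoyama, F. Kohsaka, W. Takahashi, *Three generalizations of firmly nonexpansive mappings: their relations and continuity properties*, J. Nonlinear Convex Anal., **10** (2009), 131–147.

[4] E. Asplund, *Fréchet differentiability of convex functions*, Acta Math., **121** (1968), 31–47.

[5] K. Barshad, Y. Censor, *Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators*, arXiv:2603.14270.

[6] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, (2017).

[7] H. H. Bauschke, J. Chen, X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[8] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337.

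[9] Y. Censor, M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, Pure Appl. Funct. Anal., **3** (2018), 565–586.

[10] P. L. Combettes, *Inconsistent signal feasibility problems: least-squares solutions in a product space*, IEEE Trans. Signal Process., **42** (1994), 2955–2966.

[11] P. L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim., **38** (2000), 538–565.

[12] P. L. Combettes, Z. C. Woodstock, *A variational inequality model for the construction of signals from inconsistent nonlinear equations*, SIAM J. Imaging Sci., **15** (2022), 84–109.

[13] M. N. Dao, M. K. Tam, *Union averaged operators with applications to proximal algorithms for min-convex functions*, J. Optim. Theory Appl., **181** (2019), 61–94.

[14] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.

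[15] N. Gupta, N. H. Vaidya, *Fault-tolerance in distributed optimization: the case of redundancy*, Proc. ACM Symposium on Principles of Distributed Computing, (2020), 365–374.

[16] J. Haddock, D. Needell, E. Rebrova, W. Swartworth, *Quantile-based iterative methods for corrupted systems of linear equations*, SIAM J. Matrix Anal. Appl., **43** (2022), 605–637.

[17] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[18] H. Komiya, W. Takahashi, *Strong convergence theorems for an infinite family of demimetric mappings in a Hilbert space*, J. Convex Anal., **24** (2017), 1357–1373.

[19] A. H. Land, A. G. Doig, *An automatic method of solving discrete programming problems*, Econometrica, **28** (1960), 497–520.

[20] K. Nakajo, *On strong convergence for the split common null point problem in two Banach spaces*, J. Convex Anal., **32** (2025), 1023–1044.

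[21] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, (1983).

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, (2004).

[23] Y. Song, *Iterative methods for fixed point problems and generalized split feasibility problems in Banach spaces*, J. Nonlinear Sci. Appl., **11** (2018), 198–217.

[24] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, arXiv:2612.42517.

[25] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., **24** (2017), 1015–1028.

[26] W. Takahashi, *A strong convergence theorem for solving the split common fixed point problem in two Banach spaces and applications*, Linear Nonlinear Anal., **6** (2020), 473–495.

[27] W. Takahashi, J.-C. Yao, *Strong convergence theorems by hybrid methods for the split common null point problem in Banach spaces*, Fixed Point Theory Appl., **2015** (2015), 13 pages.
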